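# On the Limits of Dimension-Free LMI Tests for Poly-Quadratic Stabilizability of Polytopic LPV Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note considers sufficient tests for poly-quadratic stabilizability that are block LMIs with scalar coefficients, are valid in every state dimension, and involve the $N$ vertex matrices only through $A_i\bar S_iA_i^\top$. On a suitable system of large state dimension, every such test with $M$ block rows misses the best poly-quadratic decay rate by a factor of at least $c_\varepsilon(N/\log M)^{1/2-\varepsilon}$. The exponent $1/2$ is sharp. Within this class, the slack-variable test of Meijer, Dolk and Heemels is nearly optimal among tests of polynomial size, and bounded conservatism requires $M=2^{\Omega(N)}$.

## 1 Introduction

A discrete-time linear time-invariant pair $(A,B)$ is stabilizable exactly when $S-ASA^\top+BB^\top\succ0$ for some $S\succ0$ [2]. Meijer, Dolk and Heemels [1] used poly-quadratic (poly-Q) Lyapunov functions [3] to carry this gain-free test, and its counterpart for detectability, over to polytopic linear parameter-varying (LPV) systems
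$$x_{k+1}=\sum_{i\in\mathcal N}\xi_{k,i}A_ix_k+Bu_k .\tag{1}$$
Here $x_k\in\mathbb R^{n_x}$, $u_k\in\mathbb R^{n_u}$, $\mathcal N=\{1,\dots,N\}$, and $\xi_k$ varies freely in the unit simplex $\mathbb X\subset\mathbb R^N$.

For detectability they obtained $N^2$ necessary and sufficient linear matrix inequalities (LMIs). Their exact condition for stabilizability consists of infinitely many inequalities. With $\bar S_i\succ0$ and $R_i:=A_i\bar S_iA_i^\top-BB^\top$, they give the necessary condition
$$\bar S_j-R_i\succ0,\qquad i,j\in\mathcal N,\tag{2}$$
whose sufficiency they leave open, and the sufficient condition
$$\begin{bmatrix}X_i+X_i^\top-R_i&X_i^\top\\X_i&\bar S_j\end{bmatrix}\succ0,\qquad i,j\in\mathcal N.\tag{3}$$

We determine how far (3) can be improved by LMIs of the same format, which we call dimension-free tests. Condition (3) loses at most a factor $\sqrt N$ in decay rate. Every valid dimension-free test with $M$ block rows loses at least $c_\varepsilon(N/\log M)^{1/2-\varepsilon}$, however many slack variables it has, and this bound is nearly attained. The loss is a worst case over all state dimensions. No complexity-theoretic assumption is used.

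Convergent hierarchies for parameter-dependent LMIs are well developed, see, e.g., [4], and the error of one particular dimension-free relaxation is quantified in [5,6]. Lower bounds for arbitrary semidefinite relaxations are known for combinatorial problems, where [7,8] derive them from sum-of-squares lower bounds. We follow that strategy. However, we must bound the number of *blocks*, whose size is unrestricted, and for this we give a noncommutative lifting argument. We know of no earlier bound on the conservatism of all dimension-free stabilizability tests of a given size.

**Notation.** We write $\operatorname{He}(X)=X+X^\top$, $\otimes$ for the Kronecker product, $\|\cdot\|_F$ for the Frobenius norm and $\mathbf 1$ for the all-ones vector. The symbol $\mathbb E_\alpha$ denotes a uniform average. Logarithms are in base 2. Polytopes have *vertices* and graphs have *nodes*. The empty set counts as a clique.

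## 2 Dimension-free tests

### 2.1 Stabilizability notion

For $\bar S_j\succ0$ and nonzero $\xi\ge0$, put $P(\xi)=\sum_j\xi_j\bar S_j^{-1}$ and $S(\xi)=P(\xi)^{-1}$. Completing the square gives
$$w^\top S(\xi)w=\min\Big\{\sum_{\xi_j>0}\frac{y_j^\top\bar S_jy_j}{\xi_j}\ \Big|\ \sum_{\xi_j>0}y_j=w\Big\}.\tag{4}$$

**Definition 1.** Matrices $\bar S_i\succ0$ form a *certificate* for (1) if there are $a>0$ and a feedback $u_k=K(k,\boldsymbol\xi)x_k$ under which $V(\xi,x)=x^\top P(\xi)x$ always satisfies
$$V(\xi_{k+1},x_{k+1})\le V(\xi_k,x_k)-a\|x_k\|^2 .$$
The gain may depend on the whole parameter sequence $\boldsymbol\xi$. The system is *poly-Q stabilizable* if it has a certificate.

By [1, Theorem 2], poly-Q stabilizability is equivalent to solvability of
$$S(\xi)\succ R_i\quad\text{for all }i\in\mathcal N,\ \xi\in\mathbb X,\tag{5}$$
and each solution is a certificate. We have placed the current parameter at a vertex, which suffices because $(A,P)\mapsto AP^{-1}A^\top$ is jointly convex.

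### 2.2 Test notion

**Definition 2.** A *dimension-free test of order $M$* is given by finitely many real $M\times M$ matrices $E_i,F_i,E_l',F_l'$. It *accepts* $(A_i,B)$ if there are $\bar S_i\succ0$, $X_l\in\mathbb R^{n_x\times n_x}$ and $Y_l\in\mathbb R^{n_u\times n_x}$ with
$$\operatorname{He}\Big(E_0\otimes I+F_0\otimes BB^\top+\sum_{i\in\mathcal N}\big(E_i\otimes\bar S_i+F_i\otimes A_i\bar S_iA_i^\top\big)+\sum_l\big(E'_l\otimes X_l+F'_l\otimes BY_l\big)\Big)\succ0.\tag{6}$$
It is *sound* if, for all systems with $N$ vertices and of all dimensions, the $\bar S_i$ of every solution form a certificate.

Several LMIs are combined block-diagonally, so (3) is a sound test of order $2N^2$. The usual hierarchies also fit. Indeed, (5) holds if and only if there are functions $X(\xi)$ and $U_j(\xi)$ with
$$\begin{bmatrix}U_j(\xi)&X(\xi)^\top\\X(\xi)&\bar S_j\end{bmatrix}\succ0,\qquad \operatorname{He}X(\xi)-\sum_j\xi_jU_j(\xi)\succ R_i .$$
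Taking these functions piecewise polynomial, and relaxing by subdivision, Pólya's theorem or sums of squares, gives tests of the form (6).

### 2.3 Loss notion

**Definition 3.** The *loss* of a sound test is the infimum of all $c\ge1$ such that the test accepts $(A_i,B)$ whenever $(cA_i,B)$ is poly-Q stabilizable.

Thus the loss is the worst-case ratio between the decay rate that the test can certify and the best poly-Q decay rate.

## 3 Main results

### 3.1 Upper bounds

**Theorem 1.** *The test (3) has loss at most $\sqrt N$. For each integer $1\le g\le N$, some sound test of order at most $4^gN^2$ has loss at most $2\sqrt{N/g}$.*

*Proof.* Let $(cA_i,B)$ be poly-Q stabilizable with $c\ge1$. Apply (5) to this system and divide by $c^2$. By homogeneity,
$$S(\eta)\succ R_i\quad\text{for all nonzero }\eta\ge0\text{ with }\mathbf 1^\top\eta\le c^2.\tag{7}$$

*The test (3):* Let $c^2=N$ and $X_i=X:=S(\mathbf 1)$. Then $X\bar S_j^{-1}X\preceq X$, so $2X-X\bar S_j^{-1}X\succeq X\succ R_i$. This is (3).

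*Larger tests:* Split $\mathcal N$ into $g$ groups of size at most $2N/g$. Consider all vectors $\eta$ that equal $n_l/g$ on group $l$, where the $n_l$ are positive integers with sum at most $2g$. There are $\binom{2g}{g}\le4^g$ of them. Each has $\mathbf 1^\top\eta\le4N/g$, and every $\xi\in\mathbb X$ lies entrywise below one of them. Impose
$$\operatorname{diag}\{\bar S_j/\eta_j\}_{j\in\mathcal N}-\mathbf 1\mathbf 1^\top\otimes R_i\succ0$$
for all these $\eta$ and all $i$. By (4), this says $S(\eta)\succ R_i$, which implies (5). By (7), it is feasible when $c^2=4N/g$. ∎

### 3.2 Ingredients of the lower bound

The next three lemmas are proved in Appendix B. The first is a variant of the linear Positivstellensatz of [6]. Call $y=(y_j)_{j\in\mathcal N}$ *admissible for $\xi$* if $y_j=0$ whenever $\xi_j=0$, and $w:=\sum_jy_j$ satisfies $B^\top w=0$.

**Lemma 1.** *Let $n_x=2n_u$ and $B=[0\ \ I]^\top$, and let the $\bar S_j$ come from a solution of a sound test of order at most $M$. There are matrices $G_i(\xi)$ such that*
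$$\|G_i(\xi)y\|^2=\sum_{\xi_j>0}\frac{y_j^\top\bar S_jy_j}{\xi_j}-w^\top A_i\bar S_iA_i^\top w\tag{8}$$
*for all $y$ admissible for $\xi$. For each $i$, the matrices $G_i(\xi)$, $\xi\in\mathbb X$, span a space of dimension at most $m_0:=4N^2(2M+4N+1)^2$.*

Next we describe a fictitious distribution on the cliques of a graph. A *moment sequence of level $d$* consists of numbers $\mu_T$, indexed by node sets with $|T|\le2d$, such that $\mu_\emptyset=1$, $\mu_T=0$ unless $T$ is a clique, and $[\mu_{T\cup U}]_{|T|,|U|\le d}\succeq0$. Entrywise multiplication by the moment matrix of independent Bernoulli variables shows that
$$\big[\theta^{|T\cup U|}\mu_{T\cup U}\big]_{|T|,|U|\le d}\succeq0\quad\text{for }\theta\in[0,1].\tag{9}$$

For a clique $\sigma$, let $1_T(\sigma)$ be the indicator of $T\subseteq\sigma$. Every function on cliques has a unique expansion $h=\sum_T\hat h(T)1_T$ over cliques $T$. Given $\beta\in(0,\frac12]$, define
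$$\mathcal E[h]=\sum_{|T|\le d}\beta^{|T|}\mu_T\,\hat h(T).$$
By (9), we have $0\le\mathcal E[1_T]\le1$. We also have $\mathcal E[\phi^2]\ge\mathcal E[\phi]^2$ whenever $\phi$ is a combination of $1_T$ with $|T|\le d/2$.

**Lemma 2.** *For each $\delta\in(0,1)$ there are an integer $r\ge1$ and $\beta,\eta\in(0,\frac12]$ with the following property. Let $t\ge3$ and $n\ge2t/\eta$ be integers, and put $q=2^rn$, $\mathbb L=\mathbb F_2^{rt}$ and $L=|\mathbb L|$. There exist a graph on $q$ nodes, a moment sequence of level $d\ge\eta n$, and a family $\mathcal T$ of nonempty cliques of size at most $t$, repetitions allowed, such that:*

- *(a) every clique has at most $J$ subsets of size at most $d$, where $J^3(34\beta)^d\le2^{-d}$;*
- *(b) every clique $\sigma$ contains at most $|\sigma|$ members of $\mathcal T$;*
- *(c) the members have colours $\kappa_T\in\mathbb L$, and distinct members that share a node have distinct colours;*
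- *(d) $\nu:=\sum_{T\in\mathcal T}\mathcal E[1_T]\ge2^{-3r}4^tqL^{1-\delta}$.*

Real cliques therefore contain few members of $\mathcal T$, whereas the fictitious clique contains many. The last lemma converts both facts into matrix inequalities.

**Lemma 3.** *For the data of Lemma 2, there are a finite-dimensional Euclidean space $H\ne0$ and orthogonal projectors $\Pi_{s,a}$ on $H$, one for each node $s$ and each $a\in\mathbb L$. They have rank $\dim H/L$, satisfy $\sum_a\Pi_{s,a}=I$, and commute for adjacent nodes. Write $\Pi_{\sigma,\alpha}=\prod_{s\in\sigma}\Pi_{s,\alpha_s}$ for cliques $\sigma$ and $\alpha\in\mathbb L^q$. Then:*

*(a) For every set $\mathcal A$ of pairs $(s,a)$,*
$$\sum_{T\in\mathcal T}\ \prod_{s\in T}\ \sum_{a:(s,a)\in\mathcal A}\Pi_{s,a}\ \preceq\ 3\cdot2^t|\mathcal A|\,I .$$

*(b) Let $Z(\alpha,\sigma)=\sum_{l=1}^mf_l(\alpha)1_{T_l}(\sigma)Z_l$, where $2m^2\le2^d$, $|f_l|\le1$, the $T_l$ are cliques, and the $Z_l$ are matrices with domain $H$ and $\|Z_l\|_F\le1$. Then*
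$$h(\sigma):=\mathbb E_\alpha\,L^{|\sigma|}\|Z(\alpha,\sigma)\Pi_{\sigma,\alpha}\|_F^2\tag{10}$$
*satisfies $\mathcal E[h]\ge-1$.*

### 3.3 Lower bound

**Theorem 2.** *For every $\varepsilon\in(0,\frac12)$ there is $c_\varepsilon>0$ such that, for all $N\ge1$ and $M\ge2$, some system $(A_i,B)$ with $N$ vertices has the following properties.*

1. *The system $(cA_i,B)$ is poly-Q stabilizable for $c=c_\varepsilon(N/\log M)^{1/2-\varepsilon}$.*
2. *No sound dimension-free test of order at most $M$ accepts $(A_i,B)$.*

*Proof.* Constants below depend only on $\varepsilon$. If $N/\log M$ is below a constant, take the scalar system $A_i=1$, $B=0$, with $c_\varepsilon$ so small that $c<1$. We may thus assume that $N/\log M$ is large.

*Parameters:* Use Lemma 2 with $\delta=\varepsilon/2$ and $n=\lceil C(\log M+\log^2N)\rceil$. Let $t$ be the largest integer with $qL=2^{r(t+1)}n\le N$. Since $t\le\log N$ and $L\le N$, a sufficiently large constant $C$ ensures
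$$2t\le\eta n\le d,\qquad 2(NL^tm_0)^2\le2^d.\tag{11}$$
Moreover,
$$L>2^{-2r}N/n\ge C^{-1}_1(N/\log M)^{1-\varepsilon}\tag{12}$$
for a constant $C_1$. In particular, $t\ge3$. Take the projectors of Lemma 3.

*The system:* Index $qL$ vertices by the pairs $j=(s,a)$. By Lemma 2(c), the node $s$ lies in at most $L$ members of $\mathcal T$. As $\Pi_j$ has rank $\dim H/L$, there are maps $O_{j,T}\colon H\to H$, one for each member $T\ni s$, with
$$O_{j,T}^\top O_{j,T}=\Pi_j,\qquad O_{j,T}^\top O_{j,U}=0\ \text{ for distinct members }T,U .$$

The state is $x=(z,v)$. Here $z=(z_g)_{g\in\mathbb L}$ and $v=(v_{T,s})_{T\in\mathcal T,\,s\in T}$ have components in $H$, and $v$ ranges over the subspace on which $\sum_{s\in T}v_{T,s}=0$ for each $T$. With $\gamma=\nu/(2q\sqrt L)$, define
$$C_jx=\sum_{T\ni s}O_{j,T}(z_{\kappa_T}+v_{T,s}),\qquad A_jx=\frac1\gamma\Big(\big((-1)^{a\cdot g}C_jx\big)_{g\in\mathbb L},\ 0\Big),\qquad Bu=(0,u).$$
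At the remaining vertices put $A_j=0$ and $C_j=0$. Choose orthonormal coordinates, and pad $z$ or $v$ with unused coordinates so that $n_x=2n_u$.

*Stabilizability:* Let $\gamma_0=t2^{t/2+1}$ and consider the system $((\gamma/\gamma_0)A_j,B)$. Suppose the current parameter is the vertex $i=(s_0,b)$ and the next one is $\xi$. The next state $x_+=(z,v)$ has $z_g=(-1)^{b\cdot g}\zeta$, where $\zeta=C_ix/\gamma_0$, and the input selects $v$.

For $T\in\mathcal T$ and $\alpha\in\mathbb L^T$, let $s(T,\alpha)$ be a node $s\in T$ minimizing $\xi_{s,\alpha_s}$. Select $v$ by
$$z_{\kappa_T}+v_{T,s}=|T|\sum_{\alpha:\ s(T,\alpha)=s}\Pi_{T,\alpha}\,z_{\kappa_T}.$$
This input is linear in $x$ and satisfies $\sum_{s\in T}v_{T,s}=0$. Put $\mathcal A_\theta=\{(s,a):\xi_{s,a}>\theta\}$. Orthogonality and Lemma 3(a) give
$$\begin{aligned}\sum_j\xi_j\|C_jx_+\|^2&=\sum_{T\in\mathcal T}|T|^2\sum_{\alpha\in\mathbb L^T}\Big(\min_{s\in T}\xi_{s,\alpha_s}\Big)\|\Pi_{T,\alpha}\zeta\|^2\\&\le3t^22^t\|\zeta\|^2\int_0^\infty|\mathcal A_\theta|\,d\theta\ \le\ \tfrac34\|C_ix\|^2 .\end{aligned}$$
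At the remaining vertices use the zero input.

The norm $\|x_+\|$ is at most a fixed multiple of $\|C_ix\|$, uniformly in $i$ and $\xi$. Hence, for $\bar S_j^{-1}=C_j^\top C_j+\varepsilon'I$ with $\varepsilon'>0$ small,
$$V(\xi,x_+)\le\tfrac78\,x^\top\bar S_i^{-1}x .$$
For a general current parameter, use the corresponding convex combination of the vertex inputs. Convexity of $V(\xi,\cdot)$ yields the same contraction factor.

Thus $(cA_j,B)$ is poly-Q stabilizable for every $0<c\le\gamma/\gamma_0$. By Lemma 2(d) and $t\ge3$,
$$\gamma/\gamma_0\ge2^{-3r}L^{1/2-\delta}.$$
Together with (12) and $(1-\varepsilon)^2/2\ge\frac12-\varepsilon$, this proves the first claim.

*Rejection:* Suppose that a sound test of order at most $M$ accepts $(A_j,B)$, and let $\bar S_j$ now denote the matrices of its solution. Put
$$\Sigma_j=C_j\bar S_jC_j^\top,\qquad\tau=\sum_j\operatorname{tr}\Sigma_j>0 .$$
For $\alpha\in\mathbb L^q$, let $\xi^\alpha$ give weight $1/q$ to each vertex $(s,\alpha_s)$.

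Fix $i=(s_0,b)$. For $T\in\mathcal T$, let $Y_{i,T}(\alpha)$ map $\zeta\in H$ to the tuple
$$y_j=(-1)^{b\cdot\kappa_T}C_j^\top O_{j,T}\Pi_{T,\alpha}\zeta\quad\text{for }j=(s,\alpha_s),\ s\in T,$$
with all other $y_j$ zero. Its sum $w$ satisfies
$$w^\top(z,v)=(-1)^{b\cdot\kappa_T}|T|(\Pi_{T,\alpha}\zeta)^\top z_{\kappa_T}.$$
So the tuple is admissible for $\xi^\alpha$, and $A_i^\top w=\gamma^{-1}|T|C_i^\top\Pi_{T,\alpha}\zeta$. Using Lemma 1, set
$$Z_{i,T}(\alpha)=G_i(\xi^\alpha)Y_{i,T}(\alpha),\qquad Z_i(\alpha,\sigma)=\sum_{T\in\mathcal T}1_T(\sigma)Z_{i,T}(\alpha),$$
and let $h_i$ be the function (10) for $Z_i$. We estimate $\sum_i\mathcal E[h_i]$, taken over the $qL$ pairs $i$, in two ways.

First, (8) gives $\|Z_{i,T}(\alpha)\|_F^2\le q\tau$. Since $Y_{i,T}$ takes at most $L^t$ values, the values of $Z_{i,T}$ span a space of dimension at most $L^tm_0$. Choose from these values a basis of maximal volume. By Cramer's rule, every value has coordinates in $[-1,1]$ in this basis. As $|\mathcal T|\le qL\le N$, condition (11) lets us apply Lemma 3(b) to $Z_i/\sqrt{q\tau}$. Hence
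$$\sum_i\mathcal E[h_i]\ge-q^2L\tau.\tag{13}$$

Second, we compute $h_i$. For $T\subseteq\sigma$ and $s\in\sigma$,
$$\Pi_{T,\alpha}\Pi_{\sigma,\alpha}=\Pi_{\sigma,\alpha},\qquad\mathbb E_\alpha L^{|\sigma|}\Pi_{\sigma,\alpha}=I,\qquad\mathbb E_\alpha\big[1_{\{\alpha_s=a\}}L^{|\sigma|}\Pi_{\sigma,\alpha}\big]=\Pi_{s,a}.$$
With $\phi=\sum_{T\in\mathcal T}|T|1_T$, identity (8) therefore becomes
$$h_i=q\sum_{j=(s,a)}\ \sum_{T,U\ni s}(-1)^{b\cdot(\kappa_T+\kappa_U)}1_T1_U\operatorname{tr}(O_{j,T}^\top\Sigma_jO_{j,U})-\gamma^{-2}\phi^2\operatorname{tr}\Sigma_i .$$
By Lemma 2(c), summing over $b$ cancels all terms with distinct members $T,U$. Thus
$$\sum_ih_i=q^2L\sum_{j=(s,a)}\sum_{T\ni s}1_T\operatorname{tr}(O_{j,T}^\top\Sigma_jO_{j,T})-\gamma^{-2}\phi^2\tau .$$
Now use $\mathcal E[1_T]\le1$, $\sum_TO_{j,T}O_{j,T}^\top\preceq I$ and $\mathcal E[\phi^2]\ge\nu^2=4q^2L\gamma^2$. We obtain $\sum_i\mathcal E[h_i]\le-3q^2L\tau$, which contradicts (13). ∎

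One system defeats all sound tests of order $M$ at once. Tuning the scalar coefficients of a test to the system, for instance by a line search, therefore does not help.

Combining Theorem 2 with Theorem 1, for $g=\lfloor\frac12\log(M/N^2)\rfloor$, gives the following trade-off.

**Corollary 1.** *Let $c^*(N,M)$ be the infimum of the losses of sound dimension-free tests of order at most $M$. For $\varepsilon\in(0,\frac12)$ and $16N^4\le M\le2^N$,*
$$c_\varepsilon\Big(\frac N{\log M}\Big)^{1/2-\varepsilon}\le c^*(N,M)\le4\Big(\frac N{\log M}\Big)^{1/2}.$$
*The test (3) has loss $N^{1/2-o(1)}$, and no sound dimension-free tests with $\log M=N^{o(1)}$ achieve a smaller exponent. Bounded loss requires $M=2^{\Omega(N)}$.*

The exact detectability test of [1] has the format (6), with transposed data, and order $N^2$. The lack of duality observed there thus cannot be repaired within this format at subexponential size.

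**Remark 1.** Condition (2) accepts every poly-Q stabilizable system, so Theorem 2 shows that it is not sound for large $N$. In fact it is insufficient already for $N=n_x=2$. For $a\ge1$, take
$$A_{1,2}=\begin{bmatrix}a&\pm1\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad\bar S_{1,2}=\frac1{a^2}\begin{bmatrix}1&\mp a\\\mp a&a^2+\frac12\end{bmatrix}.$$
Each $a^2(\bar S_j-R_i)$ has leading entry $\frac12$ and determinant $\frac14$, so (2) holds. At the constant parameter $(\frac12,\frac12)$, however, the system has the uncontrollable eigenvalue $a$.

**Remark 2.** The state dimension in Theorem 2 is finite, but the proof does not estimate it. The theorem does not cover tests designed for one fixed state dimension, or tests in which $A_i$ multiplies a slack variable. It is also not a lower bound for general algorithms.

## 4 Conclusions

Among sound dimension-free tests of polynomial order, the stabilizability test of [1] has the best possible worst-case exponent in the number of vertices. In this class, bounded conservatism can be achieved with exponentially many blocks and not with fewer.

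## Appendix

### A Existing technical lemmas

Given a graph, let $\Gamma$ be generated by copies $\mathbb L_s$ of the group $\mathbb L$, one per node, subject only to the further relations that copies at adjacent nodes commute. This graph product is a finitely generated right-angled Coxeter group. For a clique $\sigma$, put $\Gamma_\sigma=\prod_{s\in\sigma}\mathbb L_s$.

A *syllable* is a nonidentity element of some $\mathbb L_s$. Let $D(\omega)$ be the set of nodes $s$ such that some shortest word of syllables for $\omega\in\Gamma$ starts in $\mathbb L_s$. We use the normal form theorem as follows.

**Lemma 4** ([9]). *Shortest words are unique up to swapping consecutive syllables at adjacent nodes. Consequently, $D(\omega)$ is a clique. For a clique $\sigma$, each coset $\Gamma_\sigma\omega$ has exactly one element $\omega_0$ with $D(\omega_0)\cap\sigma=\emptyset$. For $g\in\Gamma_\sigma$, the initial syllables of $g\omega_0$ at nodes of $\sigma$ are exactly the nonidentity components of $g$.*

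**Lemma 5** ([10, Corollary 1.2]). *Let $\lambda$ be the left regular representation of $\Gamma$ on $\ell^2(\Gamma)$. There are finite-dimensional unitary representations $\varrho_k$ with $\|\varrho_k(f)\|\to\|\lambda(f)\|$ for all $f\in\mathbb C\Gamma$.*

These representations define a $*$-homomorphism from the reduced $C^*$-algebra into bounded matrix sequences modulo null sequences. It is completely positive. Hence, for a self-adjoint matrix $\mathbf M$ over $\mathbb C\Gamma$,
$$\lambda(\mathbf M)\succeq0\quad\Longrightarrow\quad\varrho_k(\mathbf M)\succeq-o(1)I.\tag{14}$$

### B Proofs of Lemmas 1–3

**Proof of Lemma 1.** In (6), replace $A_j\bar S_jA_j^\top$ by an independent symmetric variable $W_j$. Split all matrices into blocks of size $n_u$, and replace the identity blocks of $I$ and $BB^\top$ by a symmetric variable $W_0$. Append the constraints $\bar S_j\succ0$, $W_j\succ0$ and $W_0\succ0$. Writing symmetric blocks as $\operatorname{He}$ of free blocks, we obtain
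$$\mathcal L(Z)=\sum_l\operatorname{He}(L_l\otimes Z_l)\succ0,$$
with free square blocks $Z_l$ and coefficients of order $M'\le2M+4N+1$.

Fix $i$ and $\xi$, and put $p=2N$. The admissible tuples form a space $\mathcal Y\otimes\mathbb R^{n_u}$ with $\mathcal Y\subseteq\mathbb R^p$. Compose the right side of (8), written with $W_i$, with the orthogonal projection onto this space. The resulting quadratic form has matrix $\ell(Z)=\sum_l\operatorname{He}(\ell_l\otimes Z_l)$, with coefficients of order $p$.

For every block size, $\mathcal L(Z)\succ0$ implies $\ell(Z)\succeq0$. Indeed, a common congruence of all blocks makes $W_0=I$. Then $Z$ solves the test for the vertex matrices $W_j^{1/2}\bar S_j^{-1/2}$. Soundness and a Schur complement give $S(\xi)\succ(A_i+BK)\bar S_i(A_i+BK)^\top$ for these vertex matrices and some $K$. Restrict this to $\ker B^\top$ and use (4).

The given solution satisfies $\mathcal L(Z)\succeq0$, and slightly enlarging the $W_j$ makes the inequality strict. Compressing all blocks to their leading entries and multiplying by $I_p$ shows that $\mathcal L\succ0$ is feasible at block size $p$.

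At that size, put $\Omega=\sum_{k=1}^pe_k\otimes e_k$. Semidefinite duality gives $\Theta\succeq0$ with
$$\Omega^\top\ell(Z)\Omega=\operatorname{tr}(\Theta\mathcal L(Z))\quad\text{for all }Z .$$
Write $\Theta=\sum_{k=1}^{M'p}(V_k\otimes I)\Omega\Omega^\top(V_k\otimes I)^\top$ with $V_k\in\mathbb R^{M'\times p}$. Comparing coefficients yields $\ell_l=\sum_kV_k^\top L_lV_k$.

At the original solution, stack the matrices $\mathcal L(Z)^{1/2}(V_k\otimes I)$ to form $G_i(\xi)$. Then (8) holds. Moreover, $G_i(\xi)$ is a fixed linear function of the $(M'p)^2\le m_0$ entries of the $V_k$. ∎

**Proof of Lemma 2.** The moments are those of [11–13], placed on the consistency graph of [14]. We include the argument because we need the dependence of the constants on $r$.

*Constants:* Fix an integer $\ell\ge1+6/\delta$. For large $r$, the Gilbert–Varshamov bound gives a linear code $\mathcal C\subset\mathbb F_2^r$ with $|\mathcal C|\le r^{2\ell}$ whose dual has distance at least $2\ell+1$. Define $\eta_0,\eta,\beta,\rho$ by
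$$\eta_0^{\ell-1}=\frac1{4e2^rr^{2\ell}},\qquad\eta=\frac{\eta_0}{8r},\qquad\beta=\frac1{68}\Big(\frac\eta{4e}\Big)^3,\qquad\rho=\frac{2^{r-2}}{|\mathcal C|}.$$
Since $\beta=2^{-3r/(\ell-1)}r^{-O(1)}$, we can fix $r$ so that $\rho\ge23$ and $\beta/(4|\mathcal C|)\ge4\cdot2^{-\delta r}$. Put $d=\lceil\eta n\rceil$, so that $4rd\le\eta_0n$.

*Constraints:* Impose $\bar n=4\rho n$ independent random constraints on $n$ bits. Constraint $i$ selects $r$ distinct bits and requires them to lie in a uniformly random coset $b_i+\mathcal C$.

A fixed assignment satisfies a binomial number of constraints, with mean $n$. Hence some assignment satisfies $4n$ or more with probability at most $2^n(e/4)^{4n}<\frac12$.

Among the bits selected by $a$ given constraints, each selection repeats an earlier one with conditional probability at most $ra/n$. So the probability that some $a\le\eta_0n$ constraints have at least $\ell a$ repetitions is at most
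$$\sum_{1\le a\le\eta_0n}\binom{\bar n}a\binom{ra}{\ell a}\Big(\frac{ra}n\Big)^{\ell a}\le\sum_{a\ge1}\big(e2^rr^{2\ell}\eta_0^{\ell-1}\big)^a=\frac13 .$$
Fix constraints for which neither event occurs.

For $u\in(\mathcal C^\perp)^{\bar n}$, let $|u|$ count the nonzero components. Let $\partial u\in\mathbb F_2^n$ be the sum of the components, each placed on the bits of its constraint. Each repetition cancels at most two ones, so the Hamming weight satisfies
$$|\partial u|\ge(2\ell+1)|u|-2\ell|u|=|u|\quad\text{whenever }|u|\le4rd.\tag{15}$$

*Graph:* The nodes are the pairs consisting of a constraint and a satisfying assignment of its bits. There are $\bar n|\mathcal C|=q$ of them. Join distinct nodes when their assignments are consistent. A clique has at most one node per constraint, and at most $4n$ nodes in total. Thus (a) holds with $J=(4e/\eta)^d$.

*Moments:* Define a linear functional $\Lambda$ on the Walsh characters $\chi_v$ of $\mathbb F_2^n$ with $|v|\le2rd$. Put $\Lambda\chi_v=(-1)^{\sum_iu_i\cdot b_i}$ if $v=\partial u$ for some $u$ with $|u|\le2rd$, and put $\Lambda\chi_v=0$ otherwise. By (15), such a $u$ is unique.

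On vectors of weight at most $rd$, the relation $\Lambda\chi_{v+v'}\ne0$ is an equivalence relation. Indeed, the sum of two witnesses has at most $4rd$ nonzero components, and hence at most $2rd$ by (15). The signs multiply, so $[\Lambda\chi_{v+v'}]$ is block diagonal with positive semidefinite blocks of rank one. Thus $\Lambda f^2\ge0$ whenever $\deg f\le rd$.

Let $\mu_T$ be the value of $\Lambda$ on the product of the indicators of the assignments in $T$. This is a moment sequence of level $d$. The indicator that $a\le d$ given constraints hold is the average of $(-1)^{\sum_iu_i\cdot b_i}\chi_{\partial u}$ over all $u$ supported on them. So $\Lambda$ takes the value $1$ on it.

*The family:* Put $\Delta=\rho^{t-3}$. Draw $t$ independent uniform permutations $\pi_1,\dots,\pi_t$ of the constraints and form the $\bar n$ tuples $(\pi_1(i),\dots,\pi_t(i))$. Do this $\Delta$ times independently. The probability that some set of $a\le4n$ constraints contains $a$ of the tuples is at most
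$$\sum_{a=1}^{4n}\binom{\bar n}a\binom{\Delta\bar n}a\Big(\frac a{\bar n}\Big)^{ta}\le\sum_{a\ge1}\Big(\frac{e^2}\rho\Big)^a<1 .$$
Fix tuples for which this does not happen. For each tuple, put into $\mathcal T$ every clique consisting of one node for each constraint of the tuple. Then (b) holds.

A node lies in at most $t\Delta|\mathcal C|^{t-1}$ members. Each member therefore meets at most $t^2(\rho|\mathcal C|)^t\le L$ members, itself included. Greedy colouring gives (c).

Finally, the $\mu_T$ belonging to one tuple are nonnegative and sum to $1$. Hence
$$\nu\ge\beta^t\Delta\bar n\ge2^{-3r}qL\Big(\frac\beta{4|\mathcal C|}\Big)^t\ge2^{-3r}4^tqL^{1-\delta}.\qquad∎$$

**Proof of Lemma 3.** In $\mathbb R\Gamma$, put
$$\Pi_{s,a}=L^{-1}\sum_{g\in\mathbb L_s}(-1)^{a\cdot g}g .$$
These are self-adjoint idempotents with the required sums and commutation relations. We first prove stronger forms of (a) and (b) on $\ell^2(\Gamma)$, with basis $(e_\omega)$. Using initial syllables to bound norms in terms of cliques is familiar from Khintchine inequalities for graph products, see [15,16].

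*Part (a):* Let $Q_s=\sum_{a:(s,a)\in\mathcal A}\Pi_{s,a}$, and let $n_s$ be its number of terms. On $\ell^2(\mathbb L_s)$, let $E$ project onto the basis vector of the identity. Then
$$Q_s\preceq2EQ_sE+2(I-E)Q_s(I-E)\preceq2\big((n_s/L)E+1_{\{n_s>0\}}(I-E)\big).$$
Take the tensor product of these inequalities on each coset of $\Gamma_T$. By Lemma 4, $\prod_{s\in T}Q_s$ is bounded by the diagonal operator with entries $2^t\prod_{s\in T}g_s(\omega)$. Here $g_s(\omega)=n_s/L$ for $s\notin D(\omega)$, and $g_s(\omega)=1_{\{n_s>0\}}$ otherwise.

Fix $\omega$ and sum the products $\prod_{s\in T}g_s(\omega)$ over $T\in\mathcal T$. All factors are at most $1$, and each node lies in at most $L$ members. So the members not contained in $D(\omega)$ contribute at most $\sum_sn_s=|\mathcal A|$. Any other member contributes only if it lies in the clique $\{s\in D(\omega):n_s>0\}$. By Lemma 2(b), there are at most $|\mathcal A|$ such members. This proves (a) with $2$ in place of $3$.

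*Part (b):* Let $\chi_\alpha\colon\Gamma\to\{\pm1\}$ be the homomorphism equal to $(-1)^{\alpha_s\cdot g}$ on $g\in\mathbb L_s$. For $U\subseteq D(\omega)$, let $\omega^U$ be $\omega$ with its initial syllables at the nodes of $U$ deleted. Define
$$V_{\sigma,\alpha}e_\omega=\chi_\alpha(\omega)e_{\omega^{D(\omega)\cap\sigma}}=\chi_\alpha(\omega)\sum_{U\subseteq T\subseteq D(\omega)}(-1)^{|T\setminus U|}1_T(\sigma)\,e_{\omega^U},\tag{16}$$
where the second equality is inclusion–exclusion. By Lemma 4, $\omega^{D(\omega)\cap\sigma}$ is the distinguished element of $\Gamma_\sigma\omega$. Therefore
$$V_{\sigma,\alpha}^\top V_{\sigma,\alpha}=\sum_{g\in\Gamma_\sigma}\chi_\alpha(g)\lambda(g)=L^{|\sigma|}\Pi_{\sigma,\alpha}.$$

Suppose first that each $Z_l$ is a single row $\zeta_l^\top$, of arbitrary norm. Then $h(\sigma)=\|\Phi(\sigma)\|^2$, where
$$\Phi(\sigma)\colon\ \alpha\mapsto\sum_lf_l(\alpha)1_{T_l}(\sigma)V_{\sigma,\alpha}\zeta_l$$
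and the squared norm includes the average over $\alpha$.

For $\theta\in[0,1]$, let $\psi_T$ be Gram vectors of the matrix (9). They have norm at most $1$ and vanish on non-cliques. Put $\psi_T=0$ for $|T|>d$, and consider
$$p(\theta)=\Big\|\sum_T\hat\Phi(T)\otimes\psi_T\Big\|^2=\sum_{|T|,|U|\le d}\theta^{|T\cup U|}\mu_{T\cup U}\langle\hat\Phi(T),\hat\Phi(U)\rangle .$$
This polynomial has degree at most $2d$ and is nonnegative on $[0,1]$. Since $1_T1_U=1_{T\cup U}$, its terms of degree at most $d$, evaluated at $\beta$, sum to $\mathcal E[h]$.

We now bound $p$. By (16), the contribution of the index $l$ to the vector inside the norm is
$$f_l(\alpha)\sum_\omega\ \sum_{U\subseteq D(\omega),\,|U|\le d}\zeta_l(\omega)\,\chi_\alpha(\omega)\,e_{\omega^U}\otimes\psi_{l,\omega,U},$$
where $\psi_{l,\omega,U}$ is a signed sum of at most $J$ vectors $\psi_{T_l\cup T}$.

The functions $\alpha\mapsto\chi_\alpha(\omega)e_{\omega^U}$ are orthonormal over all pairs $(\omega,U)$. To see this, fix $\omega^U=\omega_0$. Then $\omega=g\omega_0$, where $g\in\Gamma_U$ has no identity component. The image of $g$ in the abelianization $\mathbb L^q$ determines both $U$ and $g$. Distinct pairs therefore give distinct characters in $\alpha$.

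As $|f_l|\le1$, the contribution of $l$ has squared norm at most $J^3\|\zeta_l\|^2$. It follows that
$$0\le p(\theta)\le b:=mJ^3\sum_l\|\zeta_l\|^2\quad\text{on }[0,1].$$
The complex unit disc lies within the Bernstein ellipse of $[0,1]$ with parameter $3+\sqrt8$. Bernstein's inequality gives $|p|\le(3+\sqrt8)^{2d}b\le34^db$ on the disc. By Cauchy's estimate, the same bound holds for every coefficient of $p$. Using $\beta\le\frac12$ and Lemma 2(a), we conclude that
$$\mathcal E[h]\ge p(\beta)-34^db\sum_{a>d}\beta^a\ge-m2^{-d}\sum_l\|\zeta_l\|^2.\tag{17}$$

*Passage to finite dimension:* Replace $\varrho_k$ in Lemma 5 by $\bigoplus_\alpha\chi_\alpha\varrho_k$, regarded as a real orthogonal representation. Since $\chi_\alpha\lambda$ is equivalent to $\lambda$, property (14) is retained. Twisting by $\chi_\alpha$ sends $\Pi_{s,a}$ to $\Pi_{s,a+\alpha_s}$, so these projectors now have equal ranks.

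Part (a) consists of finitely many inequalities in $\mathbb R\Gamma$. By (14), they hold with the constant $3$ for large $k$.

Inequality (17) is a lower bound for a self-adjoint $m\times m$ matrix over $\mathbb R\Gamma$. There are finitely many choices of $m$ and the $T_l$. For each choice, the matrix has fixed finite support in $\Gamma$, and its coefficients depend continuously on the $f_l$, which range over a compact set. A finite net therefore shows that (14) holds uniformly over all these matrices.

So for one sufficiently large $k$, all inequalities (17) hold with $2m$ in place of $m$. Let $H$ be the space of this representation. Summing over the rows of the $Z_l$ gives $\mathcal E[h]\ge-2m^22^{-d}\ge-1$. ∎
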